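# The Information Capacity of Morphological Auto-Associative Memories for Randomly Arranged Patterns

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A morphological auto-associative memory keeps any number of patterns as fixed points. Sussner inferred that its information storage capacity exceeds the one computed by Palm for matrix memories. A fixed point, however, reveals nothing that the input did not already contain. We count only the bits that an eroded cue lacks and that the memory $W_{XX}$ restores in one step. The patterns have $n$ pixels and $L$ gray levels, and each pattern and its cue may have any joint histogram. The pixels are arranged uniformly at random, independently for different patterns. Each pattern must be recalled perfectly with probability at least $1-\varepsilon$.

We determine the capacity in this model. For $L=2$ and $1/n\le\varepsilon\le 1/2$, it is only $(\frac{\ln 2}{4}+o(1))\,n\log_2^2 n$ bits. For $3\le L\le n$, $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\ln n)$, it is

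$$(1+o(1))\,n^2\int_0^1\max\left\{\ln 2,\ \frac{\log_2 L}{\ln(1/\varepsilon)}\cdot\frac1q\ln\frac1{1-q}\right\}dq$$

bits. In this range of $\varepsilon$, three gray levels attain Palm's value of $\ln 2$ bits per weight, and no fixed number of gray levels does better.

**Keywords.** *Associative memories, morphological neural networks, information capacity, erosive noise, Willshaw model.*

## 2 Introduction

Morphological associative memories were introduced by Ritter, Sussner, and Diaz de Leon [10]. They replace the sums of products of a correlation memory by maxima or minima of sums. The auto-associative memory $W_{XX}$ fixes every stored pattern and can repair erosive noise in a single pass. Mixed noise is handled by the kernel method, which passes through sparse representatives of the patterns.

Sussner [12] analyzed both approaches. For the direct approach, he gave a criterion for the recall of an eroded pattern and an informal argument for why it tends to hold for structured images. He also stated that the number of bits which this memory can store and recall associatively exceeds the number calculated by Palm [9] for the matrix memory of Willshaw et al. [14]. For hetero-association of sparse random patterns, Palm's number is $\ln2$ bits per weight. The classical values for auto-association are smaller by constant factors; see [7] for a review. No formal definition or proof accompanies the comparison in [12].

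Later work extended kernels to gray-scale patterns [11] and described the fixed points and basins of attraction of gray-scale memories [13]. These results concern a given set of patterns. To our knowledge, the amount of information that $W_{XX}$ can restore has not been determined. For binary patterns, one upper bound follows from known results. The matrix $W_{XX}$ is determined by the preorder $\{(i,j):w_{ij}\ge0\}$ and by the pixels that are always black or always white. There are $2^{n^2/4+o(n^2)}$ preorders on $n$ points [6], so the matrix holds at most $(1/4+o(1))n^2$ bits.

This paper determines how far the direct approach can be pushed for randomly arranged patterns, which is the kind of pattern used in Palm's calculation. For binary patterns, the capacity is far below the counting bound: it is of order $n\log^2n$, and no other way of reading the matrix improves this order (Theorems 1 and 2). Under our definition, Sussner's comparison therefore fails for binary patterns. A third gray level raises the capacity to $\ln2$ bits per weight. When $\varepsilon$ tends to zero more slowly than any power of $1/n$, further levels help only if their number grows like a power of $1/\varepsilon$. Theorem 4 gives the exact trade-off. The main work is the upper bound, which must cover every mixture of histograms and cues.

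Several ingredients come from earlier work. Our three-valued patterns simulate a Willshaw net [9, 14]. Our other constructions rely on pixels that belong to one pattern alone, as do the kernels proposed in [10]. Boldi and Vigna [1] studied hash tables that are written by a maximum and read by a minimum. They observed that large values override small ones and that the best number of hash functions depends on the value, and Section 7 uses a similar ordering. Paligadu, Johnson, and Aldridge [8] proved that a related multi-level decoder for group testing needs asymptotically as many tests as its binary version under Bernoulli designs. Correlation inequalities were applied to Willshaw-type memories by Gripon et al. [4].

## 3 Computational and Probabilistic Basis

Let $X$ be the matrix with columns $\mathbf x^1,\dots,\mathbf x^k\in\mathbb R^n$. The memory $W_{XX}=(w_{ij})$ and its response to an input $\mathbf x$ are

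$$w_{ij}=\bigwedge_{\xi=1}^k\bigl(x_i^\xi-x_j^\xi\bigr),\qquad (W_{XX}\,\boxed{\vee}\,\mathbf x)_i=\bigvee_{j=1}^n(w_{ij}+x_j),\tag{1}$$

where $\wedge$ and $\vee$ denote minimum and maximum. The dual memory $M_{XX}$ is the negative transpose of $W_{XX}$. Reversing the gray scale turns each result below into a result about $M_{XX}$ and dilative noise.

We use the functions

$$\phi(q)=-\ln(1-q),\qquad \psi(v)=\phi(e^{-v}),\qquad \Psi(u)=\int_0^u\psi(v)\,dv,$$

with $\phi(1)=\infty$. They have the following elementary properties.

- **(F1)** The ratio $\phi(q)/q$ increases from $1$ to $\infty$ on $(0,1)$. Hence $\phi(Qq)\le Q\phi(q)$ for $0\le Q\le1$ and $q<1$. The function $\psi$ is decreasing and satisfies $\psi(v)\ge\ln(1/v)$. The function $\Psi$ is concave, and $\Psi(\infty)=\sum_{m\ge1}m^{-2}=\pi^2/6$.
- **(F2)** We have $v\psi(v)\le\ln^22$. Indeed, $v\psi(v)=\ln q\,\ln(1-q)$ for $q=e^{-v}$. The derivative in $q$ is $\phi(1-q)/(1-q)-\phi(q)/q$, which decreases and vanishes at $1/2$.
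- **(F3)** Let finitely many items have masses $m_\alpha>0$ and real heights $t_\alpha$, and let $m=\sum m_\alpha$. Suppose $v_\alpha$ is at least the total mass of the items of height $\ge t_\alpha$. Then $\sum m_\alpha f(v_\alpha)\le\int_0^m f$ for every non-increasing $f\ge0$. To see this, list the items by decreasing height and compare with a lower Riemann sum.

Besides the inequalities of Chebyshev, Chernoff, Jensen, and Fano, we need three known facts.

- **(P1)** (Harris's inequality; see [3].) If several events are all increasing, or all decreasing, in a family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.
- **(P2)** (Negative association [2, 5].) Take several fixed vectors and permute each of them uniformly and independently. Consider events that depend on disjoint sets of the resulting entries and are all increasing or all decreasing. The probability of their intersection is at most the product of their probabilities. Moreover, the number of these events that occur obeys the Chernoff–Hoeffding bounds.
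- **(P3)** (Maclaurin's inequality.) For a uniformly random $r$-element subset of a list of nonnegative numbers, the expected product is at most the $r$th power of the mean of the list.

## 4 Introduction to Information Capacity

Let $\tilde{\mathbf x}^\gamma\le\mathbf x^\gamma$ be an eroded version of a stored pattern. We call it the *cue*. A pixel $j$ is *intact* if $\tilde x_j^\gamma=x_j^\gamma$ and *eroded* otherwise. For the pattern $\gamma$, we say that $j$ *serves* $i$ if

$$x_j^\xi-x_i^\xi\le x_j^\gamma-x_i^\gamma\qquad\forall\,\xi\ne\gamma.\tag{2}$$

The following lemma is a form of Corollary 2 of [12].

**Lemma 1** *The equality $(W_{XX}\,\boxed{\vee}\,\tilde{\mathbf x}^\gamma)_i=x_i^\gamma$ holds if and only if some intact pixel serves $i$.*

**Proof.** For every $j$, we have $w_{ij}+\tilde x_j^\gamma\le(x_i^\gamma-x_j^\gamma)+\tilde x_j^\gamma\le x_i^\gamma$. The first inequality is an equality exactly when $j$ serves $i$. The second is an equality exactly when $j$ is intact.

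Q.E.D.

An intact pixel serves itself, so only eroded pixels can fail. Also, removing patterns from the memory never harms the recall of the remaining ones.

As an example, consider

$$X=\begin{pmatrix}2&1\\0&2\\1&0\\1&1\end{pmatrix},\qquad W_{XX}=\begin{pmatrix}0&-1&1&0\\-2&0&-1&-1\\-1&-2&0&-1\\-1&-1&0&0\end{pmatrix}.$$

The cue $(2,0,0,0)'$ is mapped to the first pattern. Someone who knows the cue and the histogram of the pattern must still choose among three locations for the value $0$. We therefore credit the memory with $\log_23$ bits for this recall. The general definition is as follows.

**Definition** *A* template *is a pair $(\mathbf p,\tilde{\mathbf p})$ of vectors in $\mathbb R^n$ with $\tilde{\mathbf p}\le\mathbf p$. An* ensemble *is a finite list of templates $(\mathbf p^\gamma,\tilde{\mathbf p}^\gamma)$. It generates the patterns and cues*

$$x_i^\gamma=p^\gamma_{\sigma_\gamma(i)},\qquad \tilde x_i^\gamma=\tilde p^\gamma_{\sigma_\gamma(i)},$$

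*where the $\sigma_\gamma$ are independent uniformly random permutations. The ensemble is $\varepsilon$-reliable if*

$$\Pr\bigl(W_{XX}\,\boxed{\vee}\,\tilde{\mathbf x}^\gamma\ne\mathbf x^\gamma\bigr)\le\varepsilon\qquad\forall\,\gamma.$$

*Given its cue, $\mathbf x^\gamma$ is uniformly distributed on a set whose size $N_\gamma$ depends only on the template. The* capacity *$C(n,L,\varepsilon)$ is the supremum of $\sum_\gamma\log_2N_\gamma$ over all $\varepsilon$-reliable ensembles with entries in $\{0,\dots,L-1\}$.*

We call the indices of a template *positions* and those of a pattern *pixels*. Entropies are measured in natural units, and we write $h_\gamma=\ln N_\gamma=H(\mathbf x^\gamma\mid\tilde{\mathbf x}^\gamma)$. The interference between patterns is measured by the non-increasing *load function*

$$\Lambda(t)=\sum_{\xi=1}^k\Pr\bigl(x_2^\xi-x_1^\xi>t\bigr).\tag{3}$$

**Lemma 2** *Every ensemble has the following properties.*

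(a) *Given $\sigma_\gamma$, a pixel $j\ne i$ serves $i$ with probability at most $\exp\bigl(1-\Lambda(x_j^\gamma-x_i^\gamma)\bigr)$.*

(b) *$\sum_\xi h_\xi\le\sum_\xi H(\mathbf x^\xi)\le2\Lambda(0)\,n\ln n$.*

**Proof.** The conditions in (2) are independent. Their failure probabilities sum to at least $\Lambda(x_j^\gamma-x_i^\gamma)-1$, which gives (a).

For (b), suppose that $m$ entries of $\mathbf p^\xi$ differ from a most frequent value. Then $\mathbf p^\xi$ has at most $n^m$ rearrangements. Every entry differs from at least $m$ others, so $\Pr(x_2^\xi>x_1^\xi)\ge m/(2n)$. Summing over $\xi$ gives (b).

Q.E.D.

**Corollary 1** *Suppose that, in an ensemble of real templates, some cue erodes a pixel at which its pattern attains its maximum, and that this pattern is recalled with probability at least $1/2$. Then $\sum_\xi H(\mathbf x^\xi)\le2n\ln n\,(\ln n+2)$.*

**Proof.** Let $i$ be such a pixel. Since $x_j^\gamma-x_i^\gamma\le0$ for all $j$, Lemmas 1 and 2(a) give $1/2\le ne^{1-\Lambda(0)}$. Now apply Lemma 2(b).

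Q.E.D.

Theorem 6 of [12] guarantees recall by the kernel method on the condition that the kernel pixels survive. Corollary 1 shows that the direct approach has a similar requirement. To go beyond order $n\log^2n$ bits, it needs every brightest pixel of every pattern to survive.

## 5 The Capacity for Binary Patterns

We call the value $1$ black and the value $0$ white. Every erosion of a binary pattern hits a maximum, so Corollary 1 already bounds the order of the capacity. The next theorem gives the constant.

**Theorem 1** *For $1/n\le\varepsilon\le1/2$,*

$$C(n,2,\varepsilon)=\Bigl(\frac{\ln2}{4}+o(1)\Bigr)n\log_2^2n.$$

**Proof.** We must show that the supremum of $\sum h_\gamma$ is $(\frac14+o(1))n\ln^2n$.

*Upper bound.* Remove all templates with $h_\gamma=0$. Each remaining pattern has an eroded pixel and has $f_\gamma n$ black pixels, where $1/n\le f_\gamma\le1-1/n$. Moreover,

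$$h_\gamma\le\ln\binom{n}{f_\gamma n}\le nf_\gamma\ln\frac1{f_\gamma}+n(1-f_\gamma)\ln\frac1{1-f_\gamma}.\tag{4}$$

If $k\le\log_2n+4$, then $\sum h_\gamma=O(n\ln n)$. Assume that $k$ is larger, and fix $\gamma$, $\sigma_\gamma$, and an eroded pixel $i$.

A white pixel $j$ serves $i$ only if $x_j^\xi<x_i^\xi$ for all $\xi\ne\gamma$. The probability that some white pixel does so is at most $n2^{1-k}\le1/8$. Hence a black pixel other than $i$ serves $i$ with probability at least $3/8$.

Put $\lambda=\sum_\xi f_\xi(1-f_\xi)\le\Lambda(0)$. Lemma 2(a) gives $3/8\le f_\gamma ne^{1-\lambda}$. Thus $\ln(1/f_\gamma)\le\ln n+2-\lambda$ for every $\gamma$. Since $f\ln(1/f)\le1-f$, we obtain

$$\sum_\gamma f_\gamma\ln\frac1{f_\gamma}\le\sum_\gamma f_\gamma(1-f_\gamma)\Bigl(1+\ln\frac1{f_\gamma}\Bigr)\le\lambda(\ln n+3-\lambda)\le\frac{(\ln n+3)^2}{4}.\tag{5}$$

To bound the second term of (4), let

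$$Y=\sum_{\xi\ne\gamma}(1-x_i^\xi)\ln\frac1{1-f_\xi}.$$

Given the values $x_i^\xi$, a black pixel $j\ne i$ of $\mathbf x^\gamma$ serves $i$ with probability at most $e^{-Y}$. Therefore $3/8\le\Pr(Y\le\ln8n)+1/8$.

The summands of $Y$ are independent and lie in $[0,\ln n]$, so $\operatorname{Var}Y\le\mathbb EY\cdot\ln n$. If $\mathbb EY\ge2\ln8n$, Chebyshev's inequality gives $1/4\le4\ln n/\mathbb EY$. In every case $\mathbb EY=O(\ln n)$, and hence $\sum_\xi(1-f_\xi)\ln\frac1{1-f_\xi}=O(\ln n)$. Together with (4) and (5), this proves the upper bound.

*Lower bound.* Fix $0<\eta<1/2$ and let

$$m=\lfloor\sqrt n\rfloor,\qquad c=\lceil m/\ln n\rceil,\qquad k=\lfloor(\tfrac12-\eta)\,n\ln n/m\rfloor.$$

Take $k$ templates with $m$ black positions, of which $c$ are intact. An intact black pixel that is white in all other patterns serves every black pixel of its own pattern. A given pixel is white in all other patterns with probability $(1-m/n)^{k-1}\ge(1-o(1))n^{\eta-1/2}$. By (P2), recall fails with probability at most $\exp(-(1-o(1))n^\eta/\ln n)$, which is below $1/n$ for large $n$.

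Finally, $h_\gamma=\ln\binom{n-c}{m-c}\ge(\frac12-o(1))m\ln n$. Hence $\sum h_\gamma\ge(\frac14-\frac\eta2-o(1))n\ln^2n$, and $\eta$ is arbitrary.

Q.E.D.

One might hope to do much better by using thresholds, iteration, or both $W_{XX}$ and $M_{XX}$. This is impossible, because the information is already lost when the matrix is recorded.

**Theorem 2** *Every binary ensemble satisfies $H(W_{XX})=O(n\ln^2n)$. If any rule recovers each $\mathbf x^\gamma$ from $(W_{XX},\tilde{\mathbf x}^\gamma)$ with error probability at most $1/10$, then $\sum h_\gamma=O(n\ln^2n)$. The implied constants are absolute.*

**Proof.** If $\Lambda(0)\le4\ln n$, the first statement follows from Lemma 2(b). Otherwise, all off-diagonal weights equal $-1$ except with probability at most $n^2e^{-\Lambda(0)}\le n^{-2}$. The matrix takes at most $3^{n^2}$ values, so in this case $H(W_{XX})\le\ln2+\ln3$.

If $h_\gamma>0$, then $h_\gamma\ge\ln2$. The binary entropy of $1/10$ is below $\frac12\ln2$, so Fano's inequality gives $H(\mathbf x^\gamma\mid W_{XX},\tilde{\mathbf x}^\gamma)\le0.6\,h_\gamma$. Since the permutations are independent,

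$$0.4\sum_\gamma h_\gamma\le\sum_\gamma I(\mathbf x^\gamma;W_{XX}\mid\tilde{\mathbf x}^\gamma)\le\sum_\gamma I(\sigma_\gamma;W_{XX})\le H(W_{XX}).$$

Q.E.D.

## 6 Conditions for Perfect Recall of Gray-Scale Patterns

In this section, $2\le L\le n$, $\varepsilon\to0$, and $\varepsilon\ge n^{-1/2}$. Put

$$\ell=\ln\frac1\varepsilon,\qquad\theta=\frac{\ln L}{\ell},$$

and define

$$F(\theta)=\sup_{u\ge0}\bigl[\theta\Psi(u)+e^{-u}\ln^22\bigr]=\int_0^1\max\Bigl\{\ln^22,\ \theta\,\frac{\phi(q)}q\Bigr\}dq.\tag{6}$$

The two expressions agree because $\Psi(u)=\int_{e^{-u}}^1\phi(q)\,dq/q$ and $\phi(q)/q$ is increasing.

Our goal is to bound $\sum h_\gamma$ by $(1+o(1))F(\theta)n^2$. We first show that most of the information lies in patterns that are recalled through a few bright pixels. We then divide these patterns into two kinds, which give the two terms in the supremum.

Fix an $\varepsilon$-reliable ensemble of real templates in which every $\mathbf p^\gamma$ has at most $L$ distinct entries. All error terms below are uniform over such ensembles, and $n$ is large. Remove the templates with $h_\gamma=0$, and put $\Lambda_0=4\ln n$. If $\Lambda(0)\le\Lambda_0$, then $\sum h_\gamma=o(n^2)$ by Lemma 2(b). We therefore assume that $\Lambda(0)>\Lambda_0$.

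Let $\tau_\gamma$ be the largest value of $\mathbf p^\gamma$ at an eroded position. We use the following terms for positions and for the pixels that they occupy.

- A position is *critical* if it is eroded and has value $\tau_\gamma$. There are $r_\gamma\ge1$ such positions.
- A position is *dark* if its value is below $\tau_\gamma$. There are $s_\gamma$ such positions.
- The *height* of a position is its value minus $\tau_\gamma$.
- A position of height $t$ is an *anchor* if $\Lambda(t)\le\Lambda_0$. There are $a_\gamma$ anchors, and they all have positive height.

A pattern is *regular* if $a_\gamma\le K$, where $K=\ln^3n$. Let $G_\gamma$ be the event that every critical pixel of pattern $\gamma$ is served by one of its anchors.

**Lemma 3** *The following statements hold.*

(a) *We have $s_\gamma\ge1$ and $h_\gamma\le s_\gamma b_\gamma$, where*

$$b_\gamma=\min\Bigl\{\ln(r_\gamma+s_\gamma),\ \ln\frac{eL(r_\gamma+s_\gamma)}{s_\gamma}\Bigr\}.$$

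(b) *The patterns that are not regular contribute at most $4n^2/\ln n$ to $\sum h_\gamma$.*

(c) *$\Pr(G_\gamma)\ge1-2\varepsilon$. In particular, $a_\gamma\ge1$.*

**Proof.** The cue is below $\tau_\gamma$ exactly at the critical and dark pixels. It agrees with the pattern everywhere else. The pattern is therefore determined by the placement of its $s$ dark values among these $r+s$ pixels. The number of placements is at most $(r+s)^s$, and also at most $\binom{r+s}{s}L^s\le(eL(r+s)/s)^s$. If $s=0$ there is only one placement, contrary to $h_\gamma>0$. This proves (a).

If recall succeeds and $G_\gamma$ fails, then some critical pixel is served by a different pixel that is not an anchor. By Lemma 2(a), this has probability at most $n^2e^{1-\Lambda_0}\le\varepsilon$. This proves (c).

Let $t_0$ be the least height of any anchor in the ensemble. An anchor and a dark position of the same template differ in value by more than $t_0$. Hence

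$$\sum_\gamma a_\gamma s_\gamma\le n(n-1)\Lambda(t_0)\le4n^2\ln n.$$

Since $h_\gamma\le s_\gamma\ln n$, statement (b) follows.

Q.E.D.

Set

$$\delta=\frac1{\ln(L/\varepsilon)},\qquad R=\delta^{-2},$$

so that $\delta\to0$. A regular pattern is *sparse* if $r_\gamma\ge Rs_\gamma$ and *graded* otherwise. Its anchors are called sparse or graded accordingly. Give each anchor of pattern $\gamma$ the *mass*

$$\omega_\gamma=\frac{s_\gamma}{n(n-1)}\le\frac1n.$$

Let $t^*$ be the largest $t$ for which the sparse anchors of height at least $t$ have total mass at least $\delta$. If there is no such $t$, put $t^*=0$. In both cases, the sparse anchors of height greater than $t^*$ have total mass less than $\delta$.

Let $g(t)$ be the total mass of the graded anchors of height at least $t$, and put

$$u=g(t^*).$$

A large $u$ benefits the graded patterns and harms the sparse ones. Lemma 4 bounds the benefit.

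**Lemma 4** *The graded patterns satisfy $\sum h_\gamma\le\bigl(\theta\Psi(u)+o(1+\theta)\bigr)n^2$.*

**Proof.** Fix a graded pattern $\gamma$ and its permutation. Let $i$ be a critical pixel, and let $j_1,\dots,j_a$ be the anchor pixels, with heights $t_1,\dots,t_a$. Define

$$\lambda_\alpha=\sum_{\xi\ne\gamma}\Pr(x_2^\xi-x_1^\xi>t_\alpha),\qquad \nu(t)=\begin{cases}g(t),&t\ge t^*,\\ g(t)+R\delta,&t<t^*.\end{cases}$$

We claim that

$$\nu(t_\alpha)-K/n\le\lambda_\alpha\le\Lambda_0.\tag{7}$$

The upper bound holds by the definition of an anchor. For the lower bound, a graded anchor of height at least $t_\alpha$ exceeds every dark value of its template by more than $t_\alpha$. It therefore contributes its mass to $\lambda_\alpha$ unless it belongs to $\gamma$. The anchors of $\gamma$ have total mass at most $K/n$. If $t_\alpha<t^*$, then a sparse anchor of height at least $t^*$ exceeds every critical value of its template by more than $t_\alpha$. It therefore contributes at least $R$ times its mass. This proves (7).

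Next we compare the permutations with sampling with replacement. For each $\xi\ne\gamma$, draw independent uniform positions $U_0^\xi,\dots,U_a^\xi$. If they are distinct, use them as $\sigma_\xi(i),\sigma_\xi(j_1),\dots,\sigma_\xi(j_a)$. Otherwise use a fresh uniform tuple of distinct positions. This produces the correct distribution.

Let $B_\alpha$ be the event that

$$p^\xi_{U^\xi_\alpha}-p^\xi_{U^\xi_0}>t_\alpha\tag{8}$$

for some $\xi\ne\gamma$. These events are increasing in the independent variables $-p^\xi_{U_0^\xi}$ and $p^\xi_{U_\alpha^\xi}$, $\alpha\ge1$. By (7),

$$\Pr(B_\alpha)\ge1-e^{-(1-1/n)\lambda_\alpha}\ge1-e^{-\nu(t_\alpha)}-\frac{K+\Lambda_0}{n}.$$

It follows from (P1) that

$$\Pr\Bigl(\bigcap_\alpha B_\alpha\Bigr)\ge\prod_\alpha\bigl(1-e^{-\nu(t_\alpha)}\bigr)-\frac{K(K+\Lambda_0)}n.$$

Since $t_\alpha>0$, inequality (8) forces $U_\alpha^\xi\ne U_0^\xi$. Given (8) for particular $\xi$ and $\alpha$, the tuple of $\xi$ contains a repetition with probability at most $\binom{a+1}2/n\le K^2/n$. Sum over $\xi$ and $\alpha$. The probability that some tuple both contains a repetition and satisfies one of the inequalities (8) is at most $K^3\Lambda_0/n$.

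Outside this exceptional event, $\bigcap B_\alpha$ implies that no anchor serves $i$. By Lemma 3(c),

$$\prod_\alpha\bigl(1-e^{-\nu(t_\alpha)}\bigr)\le2\varepsilon+O\Bigl(\frac{\ln^{10}n}{n}\Bigr)\le3\varepsilon.$$

Equivalently, $\sum_\alpha\psi(\nu(t_\alpha))\ge\ell-\ln3$.

Multiply this inequality by $\omega_\gamma$ and sum over all graded patterns. Applying (F3) separately to the anchors of height at least $t^*$ and to those below $t^*$ gives

$$(\ell-\ln3)\sum_{\gamma\text{ graded}}\frac{s_\gamma}{n(n-1)}\le\Psi(u)+\int_{R\delta}^\infty\psi(v)\,dv=\Psi(u)+o(1).$$

For a graded pattern, $b_\gamma\le\ln(eL(R+1))$. Since $\ln R=2\ln\ell+2\ln(1+\theta)$, we have

$$\frac{\ln(eL(R+1))}{\ell-\ln3}=\theta+o(1+\theta).$$

The lemma now follows from Lemma 3(a).

Q.E.D.

For sparse patterns, it is not enough to test one critical pixel. We will use all of them and charge the recalled information to individual weights.

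Let $\mathcal A$ record the pixel occupied by each anchor of each regular pattern. Given $\mathcal A$, the other $n-a_\xi$ positions of a regular pattern $\xi$ are arranged uniformly on the remaining pixels, independently for different $\xi$. Each of these pixels is dark with probability

$$\mu_\xi=\frac{s_\xi}{n-a_\xi}.$$

For $i\ne j$, let $\mathcal P_{ij}$ be the set of regular patterns that have an anchor at $j$ and none at $i$. For a sparse $\gamma\in\mathcal P_{ij}$, define

$$q_{ij}^\gamma=\Pr\bigl(x_j^\xi-x_i^\xi\le x_j^\gamma-\tau_\gamma\ \ \forall\,\xi\in\mathcal P_{ij}\setminus\{\gamma\}\ \big|\ \mathcal A\bigr).\tag{9}$$

The charge of the weight $w_{ij}$ is

$$S_{ij}=\sum_{\gamma\in\mathcal P_{ij}\text{ sparse}}\mu_\gamma\min\{\phi(q_{ij}^\gamma),\,b_\gamma\}.$$

**Lemma 5** *The sparse patterns satisfy $\sum h_\gamma\le(1+o(1))\sum_{i\ne j}\mathbb ES_{ij}$.*

**Proof.** Fix a sparse $\gamma$, write $r,s,b$ for its parameters, and condition on $\mathcal A$. In this proof, $j$ ranges over the anchor pixels of $\gamma$ and $i$ over its other pixels.

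Let $E_i$ be the event that the condition in (9) fails for every $j$. For fixed $i$, each of these failures is decreasing in the independent variables $x_i^\xi$, $\xi\ne\gamma$. By (P1),

$$\Pr(E_i\mid\mathcal A)\ge d_i:=\prod_j(1-q_{ij}^\gamma).$$

If $G_\gamma$ occurs, then $E_i$ occurs at no critical pixel $i$. The critical pixels form a uniform $r$-element subset of the non-anchor pixels, independently of the other patterns. For different $i$, the events $E_i$ depend on disjoint sets of entries. Writing $\bar d$ for the mean of the $d_i$, we conclude from (P2) and (P3) that

$$\Pr(G_\gamma\mid\mathcal A)\le(1-\bar d\,)^r.$$

The right side is below $1/2$ when $\bar d>1/r$. Lemma 3(c) therefore gives $\Pr(\bar d>1/r)\le4\varepsilon$.

Put $T_i=\sum_j\min\{\phi(q_{ij}^\gamma),b\}$. Then $T_i\ge\min\{-\ln d_i,b\}$, so $e^{-T_i}\le d_i+e^{-b}$. Also $e^b\le r+s\le2r$. Whenever $\bar d\le1/r$, the mean of $e^{-T_i}$ is thus at most $3e^{-b}$. By Jensen's inequality, the mean of $T_i$ is then at least $b-\ln3$. Since $b\ge\ln R\to\infty$,

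$$\mathbb E\sum_i\mu_\gamma T_i\ge(1-4\varepsilon)\,s\,(b-\ln3)\ge(1-o(1))\,h_\gamma.$$

Summing over all sparse $\gamma$ proves the lemma.

Q.E.D.

**Lemma 6** *For all $i\ne j$, we have $\mathbb ES_{ij}\le e^{-u}\ln^22+o(1)$.*

**Proof.** All patterns in this proof belong to $\mathcal P_{ij}$. Let $t_\xi=x_j^\xi-\tau_\xi$ be the height of the anchor of $\xi$ at $j$. For a sparse $\gamma$, put

$$v_\gamma=\sum_{\xi\text{ sparse},\ t_\xi\ge t_\gamma}\mu_\xi.$$

Since $r_\gamma+s_\gamma\le n-a_\gamma$, a sparse pattern satisfies $\mu_\gamma\le1/(R+1)$ and $b_\gamma\le\ln(eL/\mu_\gamma)$. Define also

$$V=\sum_{\xi\text{ sparse},\ t_\xi>t^*}\mu_\xi,\qquad Q_1=\prod_{\xi\text{ graded},\ t_\xi\ge t^*}(1-\mu_\xi),\qquad Q_2=\prod_{\xi\text{ sparse},\ t_\xi\ge t^*}(1-R\mu_\xi).$$

A pattern $\xi\ne\gamma$ with $t_\xi\ge t_\gamma$ violates the condition in (9) whenever $i$ is dark for $\xi$. This has conditional probability $\mu_\xi$. If $\xi$ is sparse and $t_\xi>t_\gamma$, it also violates the condition whenever $i$ is critical for $\xi$. Such a pattern satisfies the condition with probability at most $1-(R+1)\mu_\xi\le(1-R\mu_\xi)(1-\mu_\xi)$. Consequently,

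$$q_{ij}^\gamma\le Q(\gamma)\,e^{-(v_\gamma-\mu_\gamma)},\qquad Q(\gamma)=\begin{cases}1,&t_\gamma>t^*,\\ Q_1,&t_\gamma=t^*,\\ Q_2,&t_\gamma<t^*.\end{cases}\tag{10}$$

We distinguish two cases for the terms of $S_{ij}$.

- $v_\gamma\le\delta$. If $\mu_\gamma\le v_\gamma/2$, then $\phi(q_{ij}^\gamma)\le\psi(v_\gamma/2)$ by (10). Otherwise $v_\gamma<2/R$, and (F1) gives $b_\gamma\le\ln(eL)+\psi(v_\gamma/2)$. For any $z>0$, the sparse patterns with $v_\gamma\le z$ satisfy $\sum\mu_\gamma\le z$. By (F3), the terms in this case total at most
$$2\Psi(\delta/2)+\frac{2\ln(eL)}R=o(1).$$

- $v_\gamma>\delta$. Now $\mu_\gamma\le\delta^2\le\delta v_\gamma$. With $\kappa=1-\delta$, inequality (10) and (F1) give $\phi(q_{ij}^\gamma)\le Q(\gamma)\psi(\kappa v_\gamma)$. By (F3), the terms with $t_\gamma>t^*$ total at most $\Psi(V)/\kappa$, and those with $t_\gamma<t^*$ total at most $Q_2\pi^2/(6\kappa)$. The terms with $t_\gamma=t^*$ share one value $v$ of $v_\gamma$, and their $\mu_\gamma$ sum to at most $v$. By (F2), they total at most $Q_1v\psi(\kappa v)\le Q_1\ln^22/\kappa$.

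It remains to take expectations. Consider a given anchor of a regular pattern $\xi$. The probability that it lands on $j$ while no anchor of $\xi$ lands on $i$ is $(n-a_\xi)/(n(n-1))$. Multiplying by $\mu_\xi$ gives exactly its mass $\omega_\xi$. Since the patterns are independent,

$$\mathbb EV<\delta,\qquad\mathbb EQ_1\le e^{-u},\qquad\text{and, if }t^*>0,\quad\mathbb EQ_2\le e^{-R\delta}=o(1).$$

If $t^*=0$, there are no terms with $t_\gamma<t^*$. Finally, $\mathbb E\Psi(V)\le\Psi(\delta)=o(1)$ by concavity. Adding the contributions proves the lemma.

Q.E.D.

**Theorem 3** *Let $2\le L\le n$, $\varepsilon\to0$, and $\varepsilon\ge n^{-1/2}$. Every $\varepsilon$-reliable ensemble of real templates in which each pattern has at most $L$ distinct values satisfies*

$$\sum_\gamma h_\gamma\le(1+o(1))\,F(\theta)\,n^2.$$

**Proof.** Lemmas 3(b), 4, 5, and 6 give

$$\sum_\gamma h_\gamma\le\bigl(\theta\Psi(u)+e^{-u}\ln^22+o(1+\theta)\bigr)n^2.$$

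Now use (6) and the fact that $F(\theta)\ge\max\{\ln^22,\ \pi^2\theta/6\}$.

Q.E.D.

## 7 The Capacity for Gray-Scale Patterns

The bound of Theorem 3 is attained by storing two kinds of patterns in the same memory. Patterns of the first kind use many gray levels and take over entire columns of $W_{XX}$ through their bright pixels. They are divided into classes, and a brighter class wins a contested column. Patterns of the second kind have three values and operate a Willshaw net in the remaining columns.

**Theorem 4** *Let $3\le L\le n$, $\varepsilon\to0$, and $\ln(1/\varepsilon)=o(\ln n)$. With $\theta=\ln L/\ln(1/\varepsilon)$,*

$$C(n,L,\varepsilon)=(1+o(1))\,\frac{F(\theta)}{\ln2}\,n^2.$$

**Proof.** Theorem 3 gives the upper bound. For the lower bound, we may pass to subsequences and assume that $\theta\to\theta_0\in[0,\infty]$. Fix $0<\eta<1$.

Suppose first that $\theta_0>0$, so that $L\to\infty$. Fix $u>0$ and an integer $J\ge1$, and put $D=\lfloor(L-1)/(J+1)\rfloor$. We use the following templates.

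- *Class $\beta$, for $\beta=1,\dots,J$.* Let
$$a_\beta=\Bigl\lceil\frac{(1+\eta)\ell}{\psi(\beta u/J)}\Bigr\rceil,\qquad k_\beta=\Bigl\lfloor\frac{un}{Ja_\beta}\Bigr\rfloor.$$
Take $k_\beta$ templates with $a_\beta$ *bright* positions of value $(J-\beta+2)D$. The other positions take the values $0,\dots,D-1$ with frequencies as equal as possible.

- *Class $0$.* Let
$$a_0=\lceil(1+2\eta)e^u\log_2n\rceil,\qquad k_0=\Bigl\lfloor\frac{(1-\eta)n^2\ln2}{a_0}\Bigr\rfloor.$$
Take $k_0$ templates with $a_0$ bright positions of value $D+1$, one position of value $0$, and the value $1$ elsewhere.

All values lie in $\{0,\dots,L-1\}$. Every cue keeps the bright positions and sets all other positions to $0$.

*Recall in class $\beta\ge1$.* Let $j$ be a bright pixel of a pattern $\gamma$ in this class, and suppose that $j$ is bright in no other pattern of classes $1,\dots,\beta$. For every non-bright pixel $i$ of $\gamma$ and every $\xi\ne\gamma$,

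$$x_j^\xi-x_i^\xi\le x_j^\xi\le(J-\beta+1)D+1\le x_j^\gamma-x_i^\gamma.$$

Thus one such pixel $j$ guarantees perfect recall. Each bright pixel has this property with probability at least

$$\prod_{\beta'=1}^{\beta}(1-a_{\beta'}/n)^{k_{\beta'}}=e^{-\beta u/J}+o(1).$$

By (P2), recall fails with probability at most $\exp\bigl(-a_\beta(\psi(\beta u/J)-o(1))\bigr)\le\varepsilon$.

*Recall in class $0$.* Fix a pattern $\gamma$ of this class. Call one of its bright pixels *free* if it is bright in no pattern of classes $1,\dots,J$. Each is free with probability $e^{-u}+o(1)$. By (P2), there are at least $(1+\eta)\log_2n$ free pixels, except with probability $n^{-\Omega(1)}$. By Chernoff's inequality, every pixel is the zero of at most $(1+\eta)k_0/n$ other patterns of class $0$, except with probability at most $1/n$.

Condition on $\mathbf x^\gamma$, on the patterns of classes $1,\dots,J$, and on the locations of the zeros in class $0$, and assume that both properties hold. Let $x_i^\gamma=1$ and let $j$ be free. Then $x_j^\gamma-x_i^\gamma=D$. The only patterns that violate (2) are those of class $0$ that have their zero at $i$ and are bright at $j$. Hence $j$ serves $i$ with probability at least

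$$\Bigl(1-\frac{a_0}{n-1}\Bigr)^{(1+\eta)k_0/n}=2^{-(1-\eta^2)+o(1)}\ge\frac12.$$

By (P2), the probability that no free pixel serves $i$ is at most $n^{-1-\eta}$. A union bound over $i$ shows that the total failure probability is $n^{-\Omega(1)}$, which is below $\varepsilon$ for large $n$.

*The recalled information.* For a pattern of class $\beta\ge1$, put $m=n-a_\beta$, so that $D\le m$. Then

$$h_\gamma\ge\ln m!-m\ln\lceil m/D\rceil\ge m\ln\frac D{2e}=(1-o(1))\,n\ln L.$$

For a pattern of class $0$, we have $h_\gamma=\ln(n-a_0)$. Altogether,

$$\sum_\gamma h_\gamma\ge(1-o(1))\,n^2\left[\frac\theta{1+\eta}\sum_{\beta=1}^J\frac uJ\,\psi\Bigl(\frac{\beta u}J\Bigr)+\frac{1-\eta}{1+2\eta}\,e^{-u}\ln^22\right].\tag{11}$$

Let $n\to\infty$, and then let $\eta\to0$ and $J\to\infty$. The Riemann sum in (11) tends to $\Psi(u)$. Taking the supremum over $u$ proves the lower bound. If $\theta_0=\infty$, the same argument applies after division by $\theta$.

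If $\theta_0=0$, use only class $0$, with $u=0$ and $D=1$. These patterns need only the values $0,1,2$, and all their bright pixels are free. The analysis of class $0$ gives $\sum h_\gamma\ge(\frac{1-\eta}{1+2\eta}-o(1))\,n^2\ln^22$. Since $F(\theta)\to\ln^22$ and $\eta$ is arbitrary, the proof is complete.

Q.E.D.

**Corollary 2** *Under the hypotheses of Theorem 4, the following statements hold.*

(a) *$C(n,L,\varepsilon)/n^2\to\ln2$ if and only if $\ln L=o(\ln(1/\varepsilon))$. In particular, this limit holds for every fixed $L\ge3$.*

(b) *If $L\ge(1/\varepsilon)^{\ln^22}$, then*

$$C(n,L,\varepsilon)=\Bigl(\frac{\pi^2}6+o(1)\Bigr)\frac{n^2\log_2L}{\ln(1/\varepsilon)}.$$

**Proof.** The function $F$ is continuous and non-decreasing, with $F(0)=\ln^22$. Since $\phi(q)/q$ is unbounded, $F(\theta)>\ln^22$ for every $\theta>0$. This gives (a). If $\theta\ge\ln^22$, the second entry of the maximum in (6) is always the larger one, so $F(\theta)=\pi^2\theta/6$. This gives (b).

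Q.E.D.

## 8 Concluding Remarks

An unlimited number of fixed points does not by itself give a large information capacity. For randomly arranged binary patterns, the $n^2$ weights of $W_{XX}$ restore only on the order of $n\log^2n$ bits. A third gray level lets a cue keep the brightest pixels while erasing the rest, and the memory then matches Palm's hetero-associative value. In the range covered by Theorem 4, exceeding that value by a constant factor requires a number of gray levels that grows like a power of $1/\varepsilon$.

The upper bounds assume that the patterns are arranged independently and uniformly. They do not apply to structured images such as the letters used in [12]. Nor do they apply to the kernel method, in which a second matrix is recorded and the kernel vectors are chosen after all patterns are known. For $L\ge3$, we have not determined the exact constant when $\varepsilon$ is fixed or is a negative power of $n$.
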